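# A Short Proof of the Consistency of the Recursive Nearest Neighbor Regression Estimate

Claude

*Autonomous unpublished manuscript*

Devroye and Wise (1980) proved that a weighted mean of nearest neighbor responses, one from each of $n$ disjoint blocks of data, converges in $L_p$ to the regression function whenever $E\{|Y|^p\}<\infty$, the block lengths tend to infinity, and the largest weight tends to zero. We give a short, self-contained proof for all $p\ge 1$, all distributions and all norms on $\mathbb R^d$. The response is written as a function of $X$ and an independent uniform variable. One approximation of that function reduces the theorem to the variance bound for a mean of independent bounded variables. Almost sure convergence for bounded responses follows, with no condition on how fast the blocks grow.

*Key words and phrases:* universal consistency, nearest neighbors, recursive estimation, coupling, Stone's lemma.

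## 1. Introduction and Summary

A nearest neighbor estimate is easy to update if the data arrive in blocks and each block contributes only its closest point. Devroye and Wise (1980) showed that this economy does not destroy universal consistency. The reason is that the retained responses behave like an independent sample from the conditional distribution of the response at the point of interest. This note turns that explanation into a proof.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent pairs with a common distribution on $\mathbb R^d\times\mathbb R$ and $E\{|Y|\}<\infty$. Write $\mu$ for the law of $X$ and $m(x)=E\{Y\mid X=x\}$. Fix any norm $\|\cdot\|$ on $\mathbb R^d$, and cut the data into consecutive blocks of lengths $l_1,l_2,\ldots\ge1$. Let $(X_i^*,Y_i^*)$ be the pair of block $i$ whose first coordinate is nearest to $x$, ties going to the smallest index. The estimate is

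$$m_n(x)=\sum_{i=1}^n w_{ni}Y_i^*, \tag{1}$$

where the constants $w_{ni}\ge0$ are normalized so that $\sum_{i=1}^n w_{ni}=1$. Its error is

$$I_{np}=\int|m_n(x)-m(x)|^p\,\mu(dx),$$

and the conditions of Devroye and Wise are

$$l_n\to\infty, \tag{2}$$

$$\max_{i\le n}w_{ni}\to0. \tag{3}$$

Their proof follows Stone (1977). It separates $Y$ into the signal $m(X)$ and the noise $Y-m(X)$, and bounds the error by four terms. The signal is approximated by a continuous function. The noise is truncated and recentered, and is then estimated separately for $p\le2$ and $p>2$. The geometric inequality behind both approximations is quoted from Stone. Later accounts of Stone's method are in Györfi, Kohler, Krzyżak and Walk (2002) and Biau and Devroye (2015). Signal and noise are also treated separately in the recent work of Györfi, Pestov, Walk and Weiss (2026).

We instead write $Y=F(X,U)$ with $U$ uniform, and approximate $F$ in both variables at once. The noise terms, the truncation, the recentering and the distinction between values of $p$ then disappear. The geometric inequality is proved in full, with constant $3^d$. It needs no covering by cones and no analysis of the rule for ties. Beyond elementary probability and integration, the proof of the main theorem uses two standard facts: conditional distributions on $\mathbb R$ exist, and continuous functions of compact support are dense in $L_p(\nu)$, $1\le p<\infty$, for every Borel probability measure $\nu$ on $\mathbb R^{d+1}$.

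Several ingredients come from earlier work. Combining a domination inequality with a density argument, and proving the inequality by interchanging two observations, are ideas of Stone (1977). The bound on the in-degree of a nearest neighbor graph by a kissing number is classical (see Eppstein, Paterson and Yao, 1997), as is the volume bound $3^d-1$ (Hadwiger, 1957). Collins, Kumari and Pestov (2020, Section 3.2) point out that ties do not affect the geometric count once coincident points are excluded. The convergence of the nearest neighbor to $X$ goes back to Cover and Hart (1967). For binary labels, Devroye, Györfi and Lugosi (1996, Chapter 5) use uniform variables to couple the labels of the neighbors with labels drawn at $X$. Conditional quantiles appear in Dombry, Modeste and Pic (2023), whose consistency proof invokes Stone's theorem and then truncates. The contribution here is the joint approximation of $F$, and the short complete proof that it permits.

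Section 2 proves the main theorem. Sections 3 and 4 briefly treat the other results of Devroye and Wise and are not needed for it.

## 2. Convergence in $L_p$

**THEOREM 1** (Devroye and Wise, 1980). *Let $1\le p<\infty$. Under (2) and (3), $E\{I_{np}\}\to0$ for every distribution of $(X,Y)$ with $E\{|Y|^p\}<\infty$.*

*Remarks.* (i) The proof works for any measurable tie-breaking rule that uses only $X$, the $X_j$ and independent randomization. Choosing uniformly among tied points and applying Jensen's inequality gives the theorem for the estimate that averages tied responses.

(ii) Suppose that $Y$ takes values in $\{1,\ldots,M\}$. Let $m^{(j)}$ and $m_n^{(j)}$ be the regression function and the estimate for the indicator of $Y=j$. A rule that maximizes $m_n^{(j)}(x)$ over $j$ has a conditional error probability exceeding the Bayes risk by at most $\sum_j\int|m_n^{(j)}-m^{(j)}|\,d\mu$. Hence it is Bayes risk consistent under (2) and (3).

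*Proof of Theorem 1.* Throughout the proof, neighbors are taken with respect to the random point $X$.

**LEMMA 1.** *For every Borel function $f:\mathbb R^d\to[0,\infty]$ and every $i$,*

$$E\{f(X_i^*)\}\le 3^d\,E\{f(X)\}.$$

*Proof of Lemma 1.* Label the points of the block $X_1,\ldots,X_l$, and put $X_0=X$. Draw an arrow $j\to k$ whenever

$$0<\|X_j-X_k\|=\min_{r\ne j}\|X_j-X_r\|,$$

where all indices lie in $\{0,\ldots,l\}$.

At most $3^d-1$ arrows end at $0$. Indeed, suppose that $j\to0$ and $k\to0$ with $j\neq k$. Write $X_j-X_0=au$ and $X_k-X_0=bv$, where $u,v$ are unit vectors and, say, $0<a\le b$. Since $k\to0$,

$$b\le\|X_k-X_j\|=\|bv-au\|\le(b-a)+a\|v-u\|,$$

so $\|v-u\|\ge1$. The open balls of radius $1/2$ about the origin and about all these unit vectors are therefore disjoint. They lie in a ball of radius $3/2$, so by volume there are at most $3^d$ of them. This proves the claim.

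Either $X_i^*=X_0$, or an arrow leads from $0$ to the index of $X_i^*$. Thus, with $I$ denoting an indicator,

$$f(X_i^*)\le f(X_0)+\sum_{k=1}^l f(X_k)\,I_{[0\to k]}.$$

Interchanging $X_0$ and $X_k$ preserves the joint law and turns the $k$th summand into $f(X_0)I_{[k\to0]}$. Hence

$$E\{f(X_i^*)\}\le E\Big\{f(X_0)\Big(1+\sum_{k=1}^l I_{[k\to0]}\Big)\Big\}\le3^dE\{f(X)\}.\qquad\text{Q.E.D.}$$

Let $H(x,\cdot)$ be the conditional distribution function of $Y$ given $X=x$, and put

$$F(x,u)=\inf\{y:H(x,y)\ge u\},\qquad 0<u<1.$$

Then $F(x,u)\le y$ if and only if $u\le H(x,y)$. So $F$ is Borel, and $(X,F(X,U))$ has the law of $(X,Y)$ when $U$ is uniform on $(0,1)$ and independent of $X$. We may therefore assume that

$$Y=F(X,U),\qquad Y_j=F(X_j,U_j),$$

where $U,U_1,U_2,\ldots$ are independent uniform variables, independent of $(X,X_1,X_2,\ldots)$.

Let $U_i^*$ be the uniform variable of the observation selected in block $i$. Given $(X,X_1,X_2,\ldots)$, the selected indices are fixed and distinct. Thus $U_1^*,U_2^*,\ldots$ are again independent, uniform, and independent of $(X,X_1,X_2,\ldots)$.

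Write $\|Z\|_p=(E\{|Z|^p\})^{1/p}$. For Borel $G$ with $\|G(X,U)\|_p<\infty$, define

$$D_n(G)=\sum_{i=1}^n w_{ni}\,G(X_i^*,U_i^*)-\int_0^1G(X,u)\,du.$$

This is linear in $G$, and $E\{I_{np}\}=\|D_n(F)\|_p^p$. Lemma 1 with $f(x)=\int_0^1|G(x,u)|^p\,du$ gives $\|G(X_i^*,U_i^*)\|_p\le3^{d/p}\|G(X,U)\|_p$. By the inequalities of Minkowski and Jensen,

$$\|D_n(G)\|_p\le(3^{d/p}+1)\,\|G(X,U)\|_p\qquad\text{for all }n. \tag{4}$$

We can make $\|F(X,U)-G(X,U)\|_p$ as small as we please with $G$ continuous and of compact support. By (4) applied to $F-G$, it suffices to prove that $\|D_n(G)\|_p\to0$ for such $G$.

Fix one, with $|G|\le c$. Then $D_n(G)=A_n+B_n$, where

$$A_n=\sum_{i=1}^n w_{ni}\big[G(X_i^*,U_i^*)-G(X,U_i^*)\big],\qquad
B_n=\sum_{i=1}^n w_{ni}\,G(X,U_i^*)-\int_0^1G(X,u)\,du.$$

The closed ball $S_{x,\delta}$ of radius $\delta>0$ about $x$ has positive measure for every $x$ in the support of $\mu$, hence for almost all $x$. By (2) and dominated convergence,

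$$P\{\|X_i^*-X\|>\delta\}=\int\big(1-\mu(S_{x,\delta})\big)^{l_i}\,\mu(dx)\to0.$$

Since $G$ is bounded and uniformly continuous, $e_i=E\{|G(X_i^*,U_i^*)-G(X,U_i^*)|\}\to0$. For every $k$,

$$E\{|A_n|\}\le 2ck\max_{i\le n}w_{ni}+\sup_{i>k}e_i,$$

so $E\{|A_n|\}\to0$ by (3).

Given $X$, the variables $G(X,U_i^*)$ are independent with mean $\int_0^1G(X,u)\,du$. Therefore

$$E\{B_n^2\}\le c^2\sum_{i=1}^n w_{ni}^2\le c^2\max_{i\le n}w_{ni}\to0.$$

Thus $D_n(G)\to0$ in probability. Since $|D_n(G)|\le2c$, it also tends to zero in $L_p$. Q.E.D.

## 3. Necessity of the Condition on the Weights

Devroye and Wise deduce the necessity of (3) from Stone (1977, Corollary 1). The usual Gaussian example shows it directly. If $Y$ is standard normal and independent of $X$, then $m=0$ and $m_n(X)$ is centered normal with variance $\sum_iw_{ni}^2$. Hence

$$E\{I_{np}\}=E\{|Y|^p\}\Big(\sum_{i=1}^n w_{ni}^2\Big)^{p/2}\ge E\{|Y|^p\}\max_{i\le n}w_{ni}^p,$$

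and $E\{I_{np}\}\to0$ forces (3).

## 4. Strong Convergence

Call the weights *recursive* if $w_{ni}=v_i/V_n$, where $v_i>0$ and $V_n=v_1+\cdots+v_n$.

**THEOREM 2.** *Suppose that $|Y|\le c$ almost surely, that (2) holds, and that one of the following is true:*

(a) $\sum_n\exp\{-\alpha/\sum_{i\le n}w_{ni}^2\}<\infty$ *for every $\alpha>0$;*

(b) *the weights are recursive, $V_n\to\infty$, and $\sum_n(v_n/V_n)^2<\infty$.*

*Then $I_{np}\to0$ almost surely for every $p\ge1$.*

*Remarks.* (i) Theorem 3 of Devroye and Wise assumes that $\sum_n e^{-\alpha l_n}<\infty$ for all $\alpha>0$. Here (2) is enough. The passage from fixed $x$ to the integral by Fubini's theorem is taken from their proof.

(ii) That theorem lists a third alternative for recursive weights, numbered (8(ii)) there: $(\max_{i\le n}w_{ni})\log\log n\to0$. We omit it because it is not sufficient as stated. Let $X=0$ and let $Y$ be a symmetric random sign, so that $m(0)=0$ and the $Y_i^*$ are independent signs. Take $v_1=1$ and $v_n=V_{n-1}/\sqrt{\log n}$ for $n\ge2$. Then

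$$\frac{v_{n+1}}{v_n}=\frac{1+\sqrt{\log n}}{\sqrt{\log(n+1)}}\ge1,\qquad \max_{i\le n}w_{ni}=\frac1{1+\sqrt{\log n}},$$

so the condition holds. In each interval $(2^k,2^{k+1}]$, choose $\lfloor2^k/k\rfloor$ disjoint strings of $k$ consecutive indices. Each string carries only plus signs with probability $2^{-k}$. These events are independent and their probabilities have infinite sum, so almost surely infinitely many occur. At the last index $n$ of such a string,

$$m_n(0)\ge1-2V_{n-k}/V_n\ge1-2\big(1+(k+1)^{-1/2}\big)^{-k},$$

and the right side tends to $1$. Thus $\limsup I_{np}=1$ almost surely, whatever the block lengths.

*Proof of Theorem 2.* In both cases $\sum_iw_{ni}^2\to0$, so (3) holds. This is immediate under (a). Under (b) it follows by dominated convergence, since $(v_i/V_n)^2\le(v_i/V_i)^2$ for $i\le n$. Put $\bar m_n(x)=E\{m_n(x)\}$. Jensen's inequality and Theorem 1 give

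$$\int|\bar m_n-m|^p\,d\mu\le E\{I_{np}\}\to0. \tag{5}$$

For fixed $x$, the $Y_i^*$ are independent and bounded by $c$. The inequality of Hoeffding (1963) gives

$$P\{|m_n(x)-\bar m_n(x)|>\varepsilon\}\le2\exp\Big\{-\varepsilon^2\Big/\Big(2c^2\sum_{i=1}^n w_{ni}^2\Big)\Big\}.$$

Under (a), the Borel–Cantelli lemma then shows that $m_n(x)-\bar m_n(x)\to0$ almost surely. Under (b), Kolmogorov's strong law gives the same conclusion, because $V_n\uparrow\infty$ and $\sum_i\operatorname{Var}(v_iY_i^*)/V_i^2<\infty$.

By Fubini's theorem, almost surely this convergence holds for $\mu$-almost all $x$. Bounded convergence yields $\int|m_n-\bar m_n|^p\,d\mu\to0$ almost surely, and (5) completes the proof. Q.E.D.
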